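# Learning to Act Optimally by Overestimating the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian agent chooses an action each period, observes its payoff with Gaussian noise, and maximizes discounted expected payoff. With a correctly specified prior she may settle on an inferior action forever. We show that an arbitrarily small misspecification can eliminate this failure. For any bounded, finite-dimensional class of continuous payoff functions on a compact action set, we construct a prior that is supported on the class but slightly overestimates the noise variance. For every discount factor below one, including zero, every strategy that is optimal for this prior has expected loss $O(\sqrt T\log^4T)$ over $T$ periods, uniformly over the true payoff function. In general no learning rule improves on $\sqrt T$. A second prior yields the optimal long-run payoff for every Hölder payoff function on a cube with values in a given interval. By contrast, when payoffs are unrestricted on finitely many actions, or are merely Hölder, every agent who knows the variance and has a full-support prior suffers linear loss at some true payoff function.

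## 1 Introduction

An agent who discounts the future stops experimenting once she expects to learn little from it. She may therefore keep an inferior action forever, although her model is correct and her strategy is optimal (Rothschild (1974)). More patience makes this less likely, but does not rule it out.

Fudenberg, Romanyuk and Strack (2016), henceforth FRS, found that a misspecified agent may never stop. In their two-state model, data that fit neither state can keep returning her to beliefs at which experiments look worthwhile. There the experiments lead nowhere, and her actions oscillate. This raises the question of whether a wrong model can supply the experimentation that a correct model lacks, without distorting what the agent eventually does. Can a single prior lead an impatient optimizer to the best action, whatever the true payoff function is?

We show that it can. The agent observes only her payoffs, and she considers only payoff functions that are really possible. Her error is that she is sure the noise variance lies in $[1+\varepsilon,1+2\varepsilon]$, when in fact it is at most $1$. Theorem 1 constructs such a prior for any bounded finite-dimensional class of payoff functions on a compact action set. Her worst-case expected loss is then $O(\sqrt T\log^4T)$. The same prior works for every discount factor. The theorem also gives long-run optimality for nonparametric classes, including all Hölder functions with values in a given interval.

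Theorem 2 is a converse for rich classes, such as unrestricted payoffs on finitely many actions. There, every full-support prior with the correct variance has linear worst-case loss. In these problems a small error thus takes an optimizing Bayesian from the worst possible rate to the best possible one, up to logarithms.

The agent keeps finding the world less noisy than she expected, so her belief moves through a sequence of ever smaller variances. Each variance is attached to a different conjecture about payoffs. This movement is strong enough to make her act on a conjecture that her data do not contradict. It is too weak to make her doubt a payoff that she has earned for a long time. Her payoff therefore rises like a ratchet.

The priors in Theorem 1 are built for this purpose, and we do not claim that every overestimate of the noise helps. A simple belief can have a similar effect, however. With finitely many actions, an agent who overestimates risk by a large enough margin, and has a uniform prior on the states in which higher return means higher risk, also learns the best action (Proposition 1).

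Incomplete learning under correct specification is studied by McLennan (1984), Easley and Kiefer (1988), Aghion et al. (1991), Brezzi and Lai (2000) and Banihashem et al. (2023). Kaji, Kandori and Yamamoto (2026) show that in linear regression with a Gaussian prior and known variance, optimal experimentation ends with an incorrect slope at almost every regular parameter, for every discount factor below one. Theorem 2 adapts the classical argument to arbitrary priors. Known remedies change the decision rule (Harrison, Keskin and Zeevi (2012)), or rely on exogenous variation or on very many actions (see the discussion in Banihashem et al.). We know of no earlier sublinear worst-case guarantee, in the general problems considered here, for an exact Bayesian optimizer with a fixed prior and discount factor.

Work on misspecified learning mostly asks whether behavior converges, and to which equilibria (Nyarko (1991); Esponda and Pouzo (2016); Esponda, Pouzo and Yamamoto (2021); Fudenberg, Lanzani and Strack (2021)). Following Berk (1966), it compares states by their per-period log-likelihoods. Our effect comes from differences of smaller order. The closest paper in this respect is Jin (2026), who shows that polynomial differences in posterior weight select among equally good fits and can prevent convergence.

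Several of our tools are borrowed. Priors whose posteriors wander go back to Freedman (1965). Kumar and Becker (1982) and Zhang (2022) obtain good payoffs by biasing an algorithm's estimates toward favorable models. We also use the supermartingale for tempered posteriors (Walker and Hjort (2001)), the isolation of a maximizer by random weights (Mulmuley, Vazirani and Vazirani (1987); Kalai and Vempala (2005)), and the determinant argument for linear bandits (Abbasi-Yadkori, Pál and Szepesvári (2011)). Unlike FRS we work in discrete time, because a continuously observed diffusion reveals its variance at once.

## 2 The Model

In each period $t=1,2,\dots$ the agent chooses an action $a_t$ from a compact metric space $A$, which may be finite. She receives and observes
$$y_t=\tilde\pi(a_t)+e_t,$$
where the $e_t$ are independent $N(0,\tilde\sigma^2)$. Units are chosen so that $\tilde\sigma\in(0,1]$. The true payoff function $\tilde\pi$ belongs to a Borel set $\Theta$ of continuous functions $A\to[0,b]$, with the supremum norm.

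A subjective state is a pair $(\pi,\sigma)$, where $\pi\in\Theta$ and $\sigma:A\to(0,2]$ is continuous. In that state, $y_t\sim N(\pi(a_t),\sigma(a_t)^2)$. Outside Section 6.2, the priors we construct use only constant $\sigma$. We write $p_t$ for the posterior after $t$ periods, and $m_p(a)=\int\pi(a)\,dp$.

The discount factor is $\delta\in[0,1)$. The normalized value function satisfies
$$V(p)=\max_{a\in A}\big\{(1-\delta)m_p(a)+\delta\,\mathbb E[V(p')\mid p,a]\big\},\tag{2.1}$$
where $p'$ is the updated belief. A strategy is *optimal* if it chooses a maximizer in (2.1) in every period, with any tie-breaking. Such strategies exist, since the maximand is continuous in $a$ and measurable in $p$.

We evaluate the agent by her objective cumulative loss
$$R_T=\sum_{t=1}^T\big(\max\tilde\pi-\tilde\pi(a_t)\big).$$
The objective expectation is denoted by $\tilde{\mathbb E}$.

The class $\Theta$ is *finite-dimensional* if it lies in a finite-dimensional linear space of functions. A set of functions has *polynomial entropy* if, for some $C$ and $\alpha$ and all $\eta\in(0,1)$, it has an $\eta$-net with at most $\exp(C\eta^{-\alpha})$ elements. The Hölder functions from a cube to $[0,b]$, with all exponents and constants allowed, form a countable union of such sets (Kolmogorov and Tikhomirov (1959)).

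## 3 Illustrative Example: A Seller with Three Prices

This section is informal. After rescaling, the seller in FRS has three prices and two possible profit functions.

| | low | middle | high |
|---|---|---|---|
| $\pi^0$ | 1 | 3/4 | 0 |
| $\pi^1$ | 0 | 3/4 | 1 |

Suppose that one of the two is true and that $\tilde\sigma=1$. A myopic seller who knows the variance and starts at even odds charges the middle price. She learns nothing, and loses $1/4$ in every period.

Now let her believe that the variance is one of a decreasing sequence of numbers with limit above $1$. She associates the odd terms with $\pi^1$ and the even terms with $\pi^0$. Profits at the middle price still say nothing about demand directly, but they favor ever smaller variances. With suitable prior weights, her belief passes through the terms one at a time, so she tries both extreme prices.

When she tries the right one, evidence for the true profit function accumulates at a constant rate. The evidence that separates neighboring variances arrives at a vanishing rate, so it eventually stops displacing the correct price.

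The general case is harder. Playing the best action need not refute rival conjectures, and there may be a continuum of them. Moreover, whenever two conjectures are about equally likely, the agent may retreat to an uninformative compromise like the middle price.

## 4 The Dynamics of Beliefs and Payoffs

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on $\Theta$, $\varepsilon$, $\delta$ and the prior, but not on the date, the truth or the strategy. The same applies to the threshold in the phrase "for large $k$".

### 4.1 Optimal Behavior

The next lemma is the only consequence of optimality that our positive results need. It says that the agent chooses an action whose consequences she thinks she knows only if its payoff is close to her value.

**Lemma 1.** *Let $a$ be optimal at $p$, and let $\sigma(a)\in[1,2]$ with $p$-probability one. For all $x\in\mathbb R$ and $\varsigma\in[1,2]$,*
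$$V(p)\le x+C\int\big(|\pi(a)-x|+|\sigma(a)-\varsigma|\big)\,dp.$$

*Proof.* The function $V$ is a supremum of integrals of functions with values in $[0,b]$. It is therefore convex and $b$-Lipschitz in total variation. By (2.1),
$$(1-\delta)\big(V(p)-m_p(a)\big)=\delta\big(\mathbb EV(p')-V(p)\big)\le b\,\mathbb E\,\mathrm{TV}(p',p).\tag{4.1}$$
The last expectation is the distance between the joint law of state and payoff and the product of their marginals. By the triangle inequality it is at most
$$2\int\mathrm{TV}\big(N(\pi(a),\sigma(a)^2),N(x,\varsigma^2)\big)\,dp.$$
The integrand is at most $C(|\pi(a)-x|+|\sigma(a)-\varsigma|)$. Finally, $m_p(a)\le x+\int|\pi(a)-x|\,dp$. ∎

We also use the bound $V(p)\ge\max_am_p(a)$, which holds because the agent could repeat one action forever.

### 4.2 Dynamics of Beliefs

Define
$$d_t(\pi)=\sum_{s\le t}\big(\pi(a_s)-\tilde\pi(a_s)\big)^2,\qquad \ell_t(\pi)=\tfrac12d_t(\pi)-\sum_{s\le t}e_s\big(\pi(a_s)-\tilde\pi(a_s)\big),$$
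and let $Q_t=\sum_{s\le t}e_s^2$. The likelihood of the state with payoff function $\pi$ and variance $1/\lambda$ is proportional to
$$\lambda^{t/2}e^{-\lambda Q_t/2}\cdot e^{-\lambda\ell_t(\pi)}.\tag{4.2}$$
The first factor does not depend on the agent's actions. We use it to move her through a list of priors on $\Theta$.

A *schedule* is a sequence $\nu_1,\nu_2,\dots$ of priors on $\Theta$, divided into consecutive *epochs*, with $M_k$ terms in epoch $k$. We require that there be finite sets $N_k\subset\Theta$ and numbers $B_k$ with two properties.

- **(S1)** For large $k$, every $\nu_j$ in epoch $k$ is supported on $N_k$ and gives each element probability at least $e^{-B_k}$.
- **(S2)** $B_k\ge k$ for large $k$, $\;k^2M_k^2B_k=o(2^k)$, and the ratios $M_{k+1}/M_k$ and $B_{k+1}/B_k$ are bounded away from $0$ and $\infty$.

The truth is *covered* in epoch $k$ if some $\pi_k\in N_k$ satisfies $\|\pi_k-\tilde\pi\|^2\le2^{-k}B_k$. Set
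$$\tau_k=2^k/M_k,\qquad u_k=\sqrt{B_k/\tau_k},\qquad H_k=k+\log|N_k|.$$
For large $k$ we have $H_k\le2B_k$ and $u_k\ge2^{-k/2}$.

Fix $\varepsilon\in(0,1/2]$. Start from $\lambda_1=1/(1+2\varepsilon)$, $S_0=0$ and $w_1=1$. For $j$ in epoch $k$, let
$$\lambda_{j+1}=\lambda_j+\frac{\varepsilon}{6k^2M_k},\qquad S_j=S_{j-1}+\tau_k,\qquad w_{j+1}=w_j\,e^{-(\lambda_{j+1}-\lambda_j)S_j/2}.$$
The increments of $\lambda_j$ sum to less than $\varepsilon/3$, so every $1/\lambda_j$ lies in $[1+\varepsilon,1+2\varepsilon]$. By (S2), $w_{j+1}/w_j\to0$, so the weights are summable. Now increase $w_1$ alone until it is at least a fraction $1-\varepsilon$ of the total.

The *ladder prior* selects *rung* $j$ with probability proportional to $w_j$. On rung $j$, the variance is $1/\lambda_j$ and $\pi$ is drawn from $\nu_j$. The posterior of $\pi$ conditional on rung $j$ is $\nu_{j,t}\propto e^{-\lambda_j\ell_t}\nu_j$.

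Let $W_j(t)=w_j\lambda_j^{t/2}e^{-\lambda_jQ_t/2}$. For $j\ge2$,
$$\log\frac{W_{j+1}(t)}{W_j(t)}=\frac{\lambda_{j+1}-\lambda_j}{2}\,D_j(t),\tag{4.3}$$
where, for all $j$,
$$D_j(t)=\beta_jt-Q_t-S_j,\qquad \beta_j=\frac{\log(\lambda_{j+1}/\lambda_j)}{\lambda_{j+1}-\lambda_j}\in\Big[\frac1{\lambda_{j+1}},\frac1{\lambda_j}\Big].$$
Since $\beta_j\ge1+\varepsilon>\tilde\sigma^2$, each $D_j$ drifts upward.

Let $t_j$ be the first date at which $D_j\ge0$, and let $t_0=0$. These dates are nondecreasing, because $D_j(t)$ decreases in $j$. *Block* $j$ consists of the dates $t_{j-1}\le t<t_j$. For $j$ in epoch $k$, its *core* consists of the dates
$$t_{j-1}+g_k\le t\le t_j-g_k,\qquad g_k=\lceil C_1k^2M_kB_k\rceil,$$
where $C_1$ is a large constant. By (S2), $g_k=o(\tau_k)$.

The next lemma, proved in the appendix, shows that in the core of block $j$ the agent's belief is almost what it would have been had she started from rung $j$.

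**Lemma 2.** *Let $k$ be large and let the truth be covered in epoch $k$. There is an event $G_k$, of objective probability at least $1-C2^{-k}$, on which the following hold for every $j$ in epoch $k$.*

*(a) $t_j\le C2^k$ and $c\tau_k\le t_j-t_{j-1}\le C\tau_k$.*

*(b) At every date in the core of block $j$, rung $j$ has posterior probability at least $1-2^{-k}$.*

*(c) $\int d_t\,d\nu_{j,t}\le CB_k$ for $t\le t_j$. Moreover $\sum_{t<t_j}\chi_j(t)\le CB_k$, where*
$$\chi_j(t)=\int\big(\pi(a_{t+1})-\tilde\pi(a_{t+1})\big)^2\,d\nu_{j,t}.$$

*(d) At every $\pi\in N_k$, and for all $s\le t\le t_j$,*
$$\tfrac14(d_t-d_s)-CH_k\le\ell_t-\ell_s\le d_t-d_s+CH_k.$$

### 4.3 Dynamics of Payoffs

Fix an optimal strategy. Let $x_j$ be the average of $\tilde\pi(a_{t+1})$ over the dates $t$ in the core of block $j$. The next lemma is the ratchet. The agent earns about what she expects, and she continues to expect what she has recently earned.

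**Lemma 3.** *Let $k$ be large, let the truth be covered in epochs $k-1$ and $k$, and let $j$ be in epoch $k$.*

*(i) On $G_k$, if $V(p_t)\ge z$ throughout the core of block $j$, then $x_j\ge z-Cu_k$.*

*(ii) On $G_{k-1}\cap G_k$, we have $x_j\ge x_i-Cu_k$ for every $i$ in epoch $k-1$.*

*Proof.* (i) Apply Lemma 1 with $x=\tilde\pi(a_{t+1})$ and $\varsigma=\lambda_j^{-1/2}$. By Lemma 2(b),
$$V(p_t)\le\tilde\pi(a_{t+1})+C\sqrt{\chi_j(t)}+C2^{-k}.$$
Average over the core, which has at least $c\tau_k$ dates. Then use Cauchy–Schwarz and Lemma 2(c).

(ii) Let $I$ be the core of block $i$, and let $t$ lie in the core of block $j$. By Cauchy–Schwarz, every $\pi$ satisfies
$$\frac1{|I|}\sum_{s\in I}\pi(a_{s+1})\ge x_i-\sqrt{d_t(\pi)/|I|}.\tag{4.4}$$
Integrate against $\nu_{j,t}$, and use Lemma 2(b), Lemma 2(c) and $|I|\ge c\tau_k$. Some action then has posterior mean at least $x_i-Cu_k$. Hence $V(p_t)\ge x_i-Cu_k$, and (i) applies. ∎

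## 5 Long-Run Payoffs: Main Results

**Theorem 1.** *Let $\Theta$ be finite-dimensional, or a countable union of sets $\Theta_n$ of polynomial entropy. Fix $\varepsilon\in(0,1/2]$ and any prior $\nu$ on $\Theta$. There is a prior under which the variance is a constant in $[1+\varepsilon,1+2\varepsilon]$, and whose marginal on $\Theta$ is within $\varepsilon$ of $\nu$ in total variation, with the following properties. They hold for every $\delta\in[0,1)$, every optimal strategy and every $\tilde\sigma\in(0,1]$.*

*1. If $\Theta$ is finite-dimensional, then for all $T\ge2$,*
$$\sup_{\tilde\pi\in\Theta}\tilde{\mathbb E}R_T\le C\sqrt T\,(\log T)^4,$$
*where $C$ depends only on $\Theta,\nu,\varepsilon,\delta$. Also, $R_T=O(\sqrt T\log^4T)$ almost surely for every $\tilde\pi\in\Theta$.*

*2. If $\Theta=\bigcup_n\Theta_n$, then $R_T/T\to0$ almost surely for every $\tilde\pi\in\Theta$, and $\sup_{\tilde\pi\in\Theta_n}\tilde{\mathbb E}R_T/T\to0$ for each $n$.*

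The exponent $1/2$ cannot be lowered in general. With two actions, $\Theta=[0,1]^2$ and $\tilde\sigma=1$, every learning rule has worst-case expected loss at least $\sqrt T/27$ (Lattimore and Szepesvári (2020), Theorem 15.2).

The proof is in the appendix, and its idea is as follows. By Lemma 3, it is enough that each epoch contain one block in which the agent is about as optimistic as the truth warrants. For part 2, the schedule runs through conjectures of the form "action $a$ pays at least $z$". One of them is true and nearly sharp.

That list is too long to give the rate in part 1, which allows only a power of $\log T$ blocks per epoch. We shorten it in two ways. First, a few weight functions suffice to single out one payoff function among those that fit the data, whatever the data are. This removes the compromise actions of Section 3. Second, fixing three binary digits of $\max\pi$ suffices to make the chosen function promise most of the remaining gain. Each pass through this short list either adds appreciably to the agent's information or halves her shortfall.

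We now turn to the converse. Call $\pi\in\Theta$ *confounded* if the following holds for every value $z$ that $\pi$ takes: some $\pi'\in\Theta$ has $\max\pi'>z$ and coincides with $\pi$ at all actions where $\pi$ is sufficiently close to $z$.

**Theorem 2.** *Let $\Sigma\subset(0,1]$. Suppose that the prior gives positive probability to a Borel set of states in which $\pi$ is confounded and $\sigma$ is a constant in $\Sigma$. For every $\delta\in[0,1)$ and every optimal strategy, there are $\tilde\pi\in\Theta$ and $\tilde\sigma\in\Sigma$ such that $\liminf_T\tilde{\mathbb E}R_T/T>0$.*

The reason is that the agent expects to settle down. She therefore does settle down in some state that she considers possible. With positive probability she behaves the same way when an action she has abandoned is in fact better.

**Corollary 1.** *Let $\Theta=[0,b]^A$ with $2\le|A|<\infty$, or let $\Theta$ consist of all Hölder functions from a cube to $[0,b]$. Suppose that the agent knows $\tilde\sigma$ and has a full-support prior on $\Theta$, or that she has a full-support prior on $\Theta\times(0,1]$. Then for every $\delta<1$ and every optimal strategy, her expected loss grows linearly at some truth.*

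*Proof.* The nonconstant functions with $\max\pi<b$ form a nonempty relatively open set. Each is confounded: given $z$, pick an action at which $\pi\ne z$, and raise $\pi$ to $b$ there by a change confined to a small neighborhood. ∎

## 6 Examples

### 6.1 A Seller with a Continuum of Prices

Let $A$ be an interval of prices. Let $\Theta$ consist of revenue functions $a(\alpha-\beta a)$ with values in $[0,b]$, with $\beta\ge\beta_0>0$, and with monopoly price $a^*=\alpha/(2\beta)$ in $A$. Revenue at one price does not identify the two parameters.

The class is finite-dimensional, and the loss in period $t$ is $\beta(a_t-a^*)^2$. Under the prior of Theorem 1, even a myopic seller therefore satisfies
$$\tilde{\mathbb E}\Big[\frac1T\sum_{t\le T}(a_t-a^*)^2\Big]\le\frac{C(\log T)^4}{\sqrt T},$$
uniformly over the true demand curve.

The theorem also covers the payoff $\alpha+\beta a-a^2/2$ with bounded parameters, after adding a constant. This is the advertising example of Kaji, Kandori and Yamamoto (2026), in which an agent with a Gaussian prior and the correct variance almost surely mislearns $\beta$. Theorem 2 does not cover these two classes, so we do not claim that every correctly specified prior fails for them.

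### 6.2 A Bandit with a Perceived Risk–Return Tradeoff

Let $A$ be finite and $\Theta=[0,1]^A$. The agent believes that every action has variance between $3$ and $4$, and that better actions are riskier. Her prior on payoffs and variances is uniform on
$$\big\{(\pi,\sigma^2)\in[0,1]^A\times[3,4]^A:\ \pi(a)<\pi(a')\iff\sigma(a)<\sigma(a')\big\}.$$

**Proposition 1.** *Under this prior, for every $\delta\in[0,1)$, every optimal strategy, every $\tilde\pi\in[0,1]^A$ and every $\tilde\sigma\in(0,1]$, we have $R_T=O(\log^7T)$ almost surely.*

The longer she uses an action, the surer she becomes that its variance is near the bottom of her range. She infers that less familiar actions are probably riskier, and hence better, so she tries them. The proof is in the appendix.

## 7 Conclusion

In FRS, misspecification sustains experimentation and prevents beliefs from settling. We have shown that, with a suitable prior, the same force makes a discounting Bayesian nearly minimax optimal in every bounded finite-dimensional problem, in the sense that her loss is of order $\sqrt T$ up to logarithms. The error she needs can be arbitrarily small, although the constants in our bounds grow as it shrinks. We have not characterized all the priors that have this effect, nor found the best rates for nonparametric classes.

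## Appendix A: Proofs

### A.1 Proof of Lemma 2

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$. Let $T_k=\lceil2^{k+3}/\varepsilon\rceil$.

*The event $G_k$.* It is the intersection of three events, each of which fails with probability at most $C2^{-k}$.

First, for small $\theta>0$ depending only on $\varepsilon$, we have $\tilde{\mathbb E}e^{\theta e_t^2}\le(1-2\theta)^{-1/2}\le e^{\theta(1+\varepsilon/2)}$. Ville's inequality and a union bound over starting dates give
$$Q_t-Q_s\le(1+\varepsilon/2)(t-s)+Ck\qquad(s\le t\le T_k).\tag{A.1}$$

Second, write $\Delta_t=\pi(a_t)-\tilde\pi(a_t)$. Each factor $\exp(\pm e_t\Delta_t/2-\Delta_t^2/8)$ has conditional mean at most one. A union bound over the sign, the starting date and $\pi\in N_k$ gives
$$\big|\ell_t-\ell_s-\tfrac12(d_t-d_s)\big|\le\tfrac14(d_t-d_s)+CH_k\qquad(s\le t\le T_k,\ \pi\in N_k).\tag{A.2}$$

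Third, for any rung $i$, let $Z_i(t)=\int e^{-\lambda_i\ell_t}d\nu_i$. The conditional mean of $Z_i(t+1)/Z_i(t)$ is
$$\int\exp\Big(-\tfrac12\lambda_i(1-\lambda_i\tilde\sigma^2)\Delta_{t+1}^2\Big)\,d\nu_{i,t}\le1-c\chi_i(t),$$
because $\lambda_i(1-\lambda_i\tilde\sigma^2)\ge\varepsilon/3$ and $|\Delta_{t+1}|\le b$. A union bound over all rungs gives
$$Z_i(t)\exp\Big(c\sum_{s<t}\chi_i(s)\Big)\le i^22^k\qquad\text{for all }i,t.\tag{A.3}$$

From now on we work on $G_k$, with $j$ in epoch $k$. Note that $j\le C2^k$ and $S_j\le2^{k+1}$.

*Parts (a) and (d).* Since $\beta_i\in[1+\varepsilon,2]$, (A.1) gives, for every $i$,
$$\tfrac\varepsilon2(t-s)-Ck\le D_i(t)-D_i(s)\le2(t-s)\qquad(s\le t\le T_k).\tag{A.4}$$
Thus $D_j(T_k)>0$, so $t_j\le T_k$. Part (d) now follows from (A.2).

Both $D_j(t_j)$ and $D_{j-1}(t_{j-1})$ lie in $[0,2]$. Furthermore,
$$D_j(t_{j-1})=D_{j-1}(t_{j-1})-\tau_k-(\beta_{j-1}-\beta_j)t_{j-1},$$
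and $0\le\beta_{j-1}-\beta_j\le4(\lambda_{j+1}-\lambda_{j-1})\le C/M_k$. Hence $-C\tau_k\le D_j(t_{j-1})\le2-\tau_k$. Since $k=o(\tau_k)$, (A.4) yields (a).

*Part (c).* For $t\le T_k$, the covering function $\pi_k$ has $d_t(\pi_k)\le CB_k$, and so $\ell_t(\pi_k)\le CB_k$. By (S1),
$$Z_j(t)\ge e^{-CB_k}.\tag{A.5}$$
Together with (A.3), this bounds $\sum_{t<t_j}\chi_j(t)$ by $CB_k$.

By (A.2), $\lambda_j\ell_t\ge d_t/8-CH_k$ on $N_k$. Therefore $\int e^{d_t/8}\,d\nu_{j,t}\le e^{CB_k}$, and Jensen's inequality completes (c).

*Part (b).* Let $t$ lie in the core of block $j$. By (A.4), $D_{j-1}(t)\ge\varepsilon g_k/4$ and $D_j(t)\le-\varepsilon g_k/4$. So (4.3) gives
$$W_{j\pm1}(t)\le e^{-cC_1B_k}\,W_j(t).$$
For $i<j$ we have $D_i(t)\ge0$, so $W_i(t)\le CW_{j-1}(t)$. The constant accounts for the increase of $w_1$.

For $i>j$ in epoch $k'$ we have $D_i(t)\le-\tau_{k'}$. By (4.3) and (S2), $W_{i+1}(t)\le W_i(t)/2$.

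The posterior probability of rung $i$ is proportional to $W_i(t)Z_i(t)$. By (A.3) and (A.5), the rungs other than $j$ therefore have total probability at most
$$Cj^32^k\,e^{CB_k-cC_1B_k}.$$
Here $C$ and $c$ do not depend on $C_1$. Since $B_k\ge k$, the bound is at most $2^{-k}$ when $C_1$ is large. ∎

### A.2 Proof of Theorem 1

We use a ladder prior with $\nu_1=\nu$, which gives the claims about its variance and its marginal. The remaining terms of the first finitely many epochs are arbitrary.

**Summing over epochs.** Suppose that for large $k$, on $G_k$, some block of epoch $k$ satisfies
$$x_j\ge\max\tilde\pi-\rho_k.\tag{A.6}$$
Bound the loss in the cores by Lemmas 2(a) and 3(ii), and the loss at every other date by $b$. On $G_{k-1}\cap G_k$, the loss during epoch $k$ is then at most
$$C2^k(\rho_{k-1}+u_k)+Ck^2M_k^2B_k.\tag{A.7}$$

Since $D_j(t)\le2t-S_j$, epoch $K$ ends no earlier than date $2^K-1$. Take $K=\lceil\log_2(T+1)\rceil$. The probability that some $G_k$ with $k\ge\lfloor K/2\rfloor$ fails is at most $C/\sqrt T$. If none fails, the epochs up to $\lfloor K/2\rfloor$ last at most $C\sqrt T$ periods. So for large $T$, $\tilde{\mathbb E}R_T$ is at most $C\sqrt T$ plus the sum of (A.7) over $\lfloor K/2\rfloor<k\le K$. By Borel–Cantelli, (A.7) also bounds the loss almost surely in all sufficiently late epochs.

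It remains to construct schedules that satisfy (A.6).

**Part 2.** Let $M_k=k$ and $B_k=2^kk^{-5}$. Then (S2) holds and $u_k=k^{-2}$. Choose $n_k\to\infty$ so slowly that, for large $k$, the set $\Theta_1\cup\dots\cup\Theta_{n_k}$ contains a $k^{-3}$-net $N_k$ with $\log|N_k|\le2^{k/2}$.

Enumerate the pairs $(a,z)$, with $a$ in a countable dense subset of $A$ and $z$ rational. Epoch $k$ has one term for each of the first $k$ pairs. That term gives relative weight $1$ to each element of $U=\{\pi\in N_k:\pi(a)\ge z\}$, and weight $e^{-B_k/2}$ to every other element of $N_k$. So (S1) holds.

Fix $n$ and $\rho>0$. Since $\Theta_n$ is totally bounded, there is a finite set of pairs such that every $\tilde\pi\in\Theta_n$ has one with
$$\max\tilde\pi-\rho\le z\le\tilde\pi(a)-\rho/2.$$
For all $k$ beyond a threshold that is uniform on $\Theta_n$, this pair has a term $j$ in epoch $k$, the truth is covered, and its nearest net point $\pi_k$ lies in $U$.

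By Lemma 2(d), for $t\le t_j$ we have $\ell_t(\pi_k)\le C2^kk^{-6}+CH_k=o(B_k)$, while $\ell_t\ge-CH_k$ on $N_k$. Hence
$$\nu_{j,t}(N_k\setminus U)\le e^{-B_k/2+o(B_k)}\le2^{-k}.$$
By Lemma 2(b), $V(p_t)\ge m_{p_t}(a)\ge z-C2^{-k}$ in the core. Lemma 3(i) gives (A.6) with $\rho_k=\rho+Cu_k$.

Summing (A.7) bounds the limiting average loss by $C\rho$, both almost surely and in expectation, uniformly on $\Theta_n$ in the latter case. Since $C$ does not depend on $\rho$, part 2 follows.

**Part 1.** Choose a basis of the span of $\Theta$, of dimension $q$. Identify functions with their coordinate vectors, so that $\pi(a)=\pi^\top\psi(a)$. Both $\Theta$ and $\psi$ are bounded. Let $N_k\subset\Theta$ be a $2^{-k}$-net with $\log|N_k|\le Ck$, and let $\pi_k$ be the point of $N_k$ nearest to $\tilde\pi$.

Let $\mathcal F_k$ be the set of restrictions to $N_k$ of polynomials of degree at most two whose absolute value on $N_k$ is at most $4^k$.

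**Lemma 4.** *For every nonempty $U\subset N_k$, there is a family of at most $Ck$ functions $\phi:U\to[0,Ck^3]$ with the following property. For each $f\in\mathcal F_k$, some $\phi$ in the family makes $f+\phi$ larger at one point of $U$ than at every other point of $U$, by at least $k^2-2$.*

*Proof.* Fix $f$, and draw the values $\phi(\pi)$ independently from the exponential distribution with mean $k^2$. For every $x$,
$$\Pr(\phi(\pi)\ge x+k^2)\ge e^{-1}\Pr(\phi(\pi)\ge x).$$
Conditioning on the other values, we see that $\pi$ leads by $k^2$ with at least $e^{-1}$ times the probability that it leads at all. Summing over $\pi$, some point leads by $k^2$ with probability at least $e^{-1}$.

Also, $\max\phi>k^2\log(4|U|)$ with probability at most $1/4$. So a draw has both the required lead and the required bound with probability above $1/10$.

The set $\mathcal F_k$ is a ball of radius $4^k$ in a normed space of dimension at most $(q+1)^2$. It has a $1$-net with at most $e^{Ck}$ elements. If we make a large enough multiple of $k$ independent draws, then with positive probability every element of this net has a successful draw. Fix such an outcome and discard the draws that violate the bound. Passing from the net to a general $f$ reduces a lead by at most $2$. ∎

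*The schedule.* For $m\in\{0,\dots,k\}$ and $r\in\{0,\dots,7\}$, let
$$U_{m,r}=\big\{\pi\in N_k:\lfloor2^m\max\pi/b\rfloor\equiv r\pmod 8\big\}.$$
For each nonempty $U_{m,r}$ and each $\phi$ in its family, form the prior with relative weights $e^{\phi(\pi)}$ on $U_{m,r}$ and $e^{-k^2}$ on the rest of $N_k$.

For a suitable integer $L$, there are at most $Lk^2$ such priors, and they satisfy (S1) with $B_k=Lk^3$. A *round* lists all of them, with repetitions to make exactly $Lk^2$ terms. Epoch $k$ consists of $(q+1)k^3$ rounds.

Thus $M_k=(q+1)Lk^5$, (S2) holds, and $u_k$ is a constant times $k^42^{-k/2}$. Every truth is covered, and $H_k\le Ck$. We work on $G_k$, with $k$ large.

*Step 1: many rounds add little information.* Let
$$\Gamma_t=\mathrm{Id}+\sum_{s\le t}\psi(a_s)\psi(a_s)^\top.$$
Since the epoch ends by date $C2^k$, we have $0\le\log\det\Gamma_t\le qk$ throughout it. Call a round *quiet* if $\log\det\Gamma_t$ grows by at most $k^{-2}$ during the round. At least $k^3$ rounds are quiet.

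Let a quiet round begin at date $s$, and let $t$ be any date in it. The eigenvalues of $\Gamma_s^{-1/2}\Gamma_t\Gamma_s^{-1/2}$ are at least one, and their product is at most $e^{1/k^2}$. So $\Gamma_t\preceq(1+2k^{-2})\Gamma_s$. Evaluating at $\pi-\tilde\pi$ gives
$$d_t(\pi)-d_s(\pi)\le2k^{-2}\big(d_s(\pi)+C\big)\qquad(\pi\in\Theta).\tag{A.8}$$

*Step 2: a quiet round isolates one payoff function.* Fix $m$, and let $U=U_{m,r}$ be the set that contains $\pi_k$. Let $\lambda$ be the precision of the round's first rung.

The function $f=-\lambda\ell_s$ is quadratic in $\pi$. By Lemma 2(d), it belongs to $\mathcal F_k$ and satisfies $f\le Ck$ on $N_k$ and $f(\pi_k)\ge-Ck$. Take $\phi$ from Lemma 4, let $\pi^\circ\in U$ be the leading point, and let $j$ be the corresponding block of this round.

Extend $\phi$ by $-k^2$ outside $U$. We have
$$f(\pi^\circ)+\phi(\pi^\circ)\ge f(\pi_k)\ge-Ck.$$
So $\pi^\circ$ leads every other point of $N_k$ by at least $k^2-Ck$. The same inequality gives $\ell_s(\pi^\circ)\le Ck^3$, and hence
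$$d_s(\pi^\circ)\le Ck^3.\tag{A.9}$$

At a date $t$ in block $j$, the log-weights of $\nu_{j,t}$ are $\phi-\lambda_j\ell_t$. They equal $f+\phi$ minus
$$(\lambda_j-\lambda)\ell_s+\lambda_j(\ell_t-\ell_s),\qquad\text{where }0\le\lambda_j-\lambda\le k^{-2}.$$
By Lemma 2(d), this correction is at least $-Ck$ everywhere on $N_k$. By Lemma 2(d), (A.8) and (A.9), it is at most $Ck$ at $\pi^\circ$.

The lead therefore remains at least $k^2-Ck$. Since $|N_k|\le e^{Ck}$, we get $\nu_{j,t}(\pi^\circ)\ge1-2^{-k}$. By Lemma 2(b), $V(p_t)\ge\max\pi^\circ-C2^{-k}$ in the core. Lemma 3(i) then gives
$$x_j\ge\max\pi^\circ-Cu_k.\tag{A.10}$$

*Step 3: a quiet round halves the shortfall.* Let $\Delta=b2^{-n}$, and suppose that $\Delta\ge C_2u_k$, where $C_2$ is a large constant. Suppose also that $n=0$, or that a block $i$ in an earlier round of the epoch has $x_i\ge\max\tilde\pi-\Delta$.

Apply Step 2 with $m=n+2$. This is at most $k$, because $u_k\ge2^{-k/2}$. If $n\ge1$, then (4.4) at date $s$ and (A.9) give
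$$\max\pi^\circ\ge\max\tilde\pi-\Delta-Cu_k\ge\max\pi_k-\tfrac32\Delta.$$
If $n=0$, the same bound is trivial.

Since $b2^{-m}=\Delta/4$, it follows that
$$\lfloor2^m\max\pi^\circ/b\rfloor\ge\lfloor2^m\max\pi_k/b\rfloor-6.$$
The two integer parts are congruent modulo $8$, so the first is at least the second. Hence $\max\pi^\circ\ge\max\pi_k-\Delta/4$. By (A.10), $x_j\ge\max\tilde\pi-\Delta/2$.

Iterate Step 3 over successive quiet rounds. After at most $k$ of them we obtain (A.6) with $\rho_k=C_2u_k$. The bound (A.7) is then at most $Ck^42^{k/2}$. Summing over $k\le K$ proves part 1. ∎

### A.3 Proof of Theorem 2

We first show that $\pi(a_t)$ converges almost surely under the agent's subjective measure. Write $m_t=m_{p_t}$, and let a subscript $t$ denote conditioning on her information when she chooses $a_{t+1}$.

By convexity, $V(p_t)$ is a bounded submartingale, with some limit $V_\infty$. By the equality in (4.1), the nonnegative terms $V(p_t)-m_t(a_{t+1})$ have summable expectations. So $m_t(a_{t+1})\to V_\infty$ almost surely.

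For fixed $a$, the process $m_t(a)$ is a bounded martingale, and
$$\operatorname{Cov}_t\big(\pi(a),\pi(a_{t+1})\big)=\mathbb E_t\big[(m_{t+1}(a)-m_t(a))\,y_{t+1}\big].$$
The conditional variances of its increments are almost surely summable, and $\mathbb E_ty_{t+1}^2$ is bounded. So this covariance tends to zero almost surely, for all $a$ in a countable dense set.

Almost surely, the posterior law of $\pi$ converges weakly to its conditional law $p_\infty$ given the whole history. Let $a'$ be any limit point of the actions. The map $(\pi,a)\mapsto\pi(a)$ is bounded and jointly continuous. Under $p_\infty$, the variable $\pi(a')$ therefore has mean $V_\infty$ and is uncorrelated with $\pi(a)$ for all $a$ in the dense set. Letting $a\to a'$ shows that its variance is zero.

Apply this to a countable dense subset of the limit points. Then $p_\infty$-almost every $\pi$ equals $V_\infty$ at all limit points. By compactness, $\pi(a_t)\to V_\infty$ almost surely.

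Consequently there is a state $(\pi,\sigma)$, with $\pi$ confounded and $\sigma\in\Sigma$, in which $\pi(a_t)$ converges almost surely. For each $z\in\pi(A)$, choose $\pi_z\in\Theta$ and $r_z>0$ such that
$$\pi_z=\pi\ \text{ on }\{a:|\pi(a)-z|<r_z\},\qquad\max\pi_z\ge z+2r_z.$$
Finitely many of the intervals $(z-r_z,z+r_z)$ cover $\pi(A)$. So for some $z$ and $n$, the event
$$E=\{|\pi(a_t)-z|<r_z\text{ for all }t>n\}$$
has positive probability in state $(\pi,\sigma)$.

Now let the truth be $(\pi_z,\sigma)$. The laws of the first $n$ periods in the two states are equivalent. Given those periods, $E$ has the same conditional probability in both states. So $E$ has positive objective probability. On $E$, the agent loses at least $r_z$ in every period after $n$. ∎

### A.4 Proof of Proposition 1

Represent the successive payoffs of each action by an independent sequence drawn in advance. Fix a realization on which the strong law and the law of the iterated logarithm hold. In this proof, constants may depend on the truth and on this realization.

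Let $K=|A|$. At date $t$, let $n_a$ be the number of observations of $a$, and $\bar y_a$ their mean. Then $\sqrt{n_a}\,|\bar y_a-\tilde\pi(a)|\le C\sqrt{\log t}$.

*The posterior.* Write $\sigma(a)^2=3+\xi_a$. The likelihood for action $a$ at $\pi(a)=x$ is proportional to $L_a(x)f_a(x,\xi_a)$. Here
$$L_a(x)=e^{-n_a(x-\bar y_a)^2/6},$$
and $f_a$ is the likelihood ratio between the variances $3+\xi_a$ and $3$. Both factors equal one if $n_a=0$.

Once $n_a$ is large, the average of $(y-x)^2$ over the observations of $a$ is at most $5/2$ for all $x\in[0,1]$. Then $\partial_\xi\log f_a\in[-n_a/6,-n_a/64]$. Hence, for all $n_a$,
$$ce^{-n_a\xi}\le f_a(x,\xi)\le Ce^{-n_a\xi/64}.\tag{A.11}$$

Given $\pi$, integrate $\prod_af_a$ over the vectors $\xi$ that are ordered like $\pi$, using their successive increments as variables. The domain lies between $(0,1/K)^K$ and $(0,1)^K$. By (A.11), the integral is within constant factors of $\prod_a1/\Lambda_a$, where
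$$\Lambda_a=1+\sum_{a':\,\pi(a')\ge\pi(a)}n_{a'}.$$

Changing $\pi(a)$ alone changes each other factor $\Lambda_{a'}$ by a ratio of at most $1+n_a$. So the posterior density $h$ of $\pi(a)$, conditional on the other payoffs, satisfies
$$\frac{h(x)}{h(x')}\le C(1+n_a)^K\,\frac{\Lambda_a(x')}{\Lambda_a(x)}\,\frac{L_a(x)}{L_a(x')}.\tag{A.12}$$

The factors in front of the likelihood ratio are at most $Ct^{K+1}$. For $n_a\ge1$, compare with the points $x'$ within $n_a^{-1/2}$ of $\tilde\pi(a)$. This shows that $h(x)\le e^{-c\log^2t}$ whenever $\sqrt{n_a}\,|x-\tilde\pi(a)|>\log t$ and $t$ is large. By (A.11), the event $n_a\xi_a>\log^2t$ has conditional probability at most $Ct^Ke^{-\log^2t/64}$ given $\pi$. So, with posterior probability at least $1-1/t$,
$$\sqrt{n_a}\,|\pi(a)-\tilde\pi(a)|\le\log t\quad\text{and}\quad n_a\xi_a\le\log^2t\qquad\text{for all }a.\tag{A.13}$$

*A familiar inferior action is not chosen.* Suppose that $t$ is large and that an inferior action $i$ with $n_i\ge\log^7t$ is chosen. By Lemma 1 and (A.13),
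$$V(p_t)\le\tilde\pi(i)+C(\log t)^{-5/2}.\tag{A.14}$$

Let $o$ be the most used of the objectively optimal actions. Let $z$ be the highest true payoff of an inferior action, and set
$$\gamma=(\max\tilde\pi-z)/4,\qquad J=[z+2\gamma,z+3\gamma].$$
Condition on payoffs of the actions other than $o$ that satisfy the first bound in (A.13). Let $P$ be the conditional law of $\pi(o)$, with density $h$.

For $x'\in J$, any inferior action with $\pi(a)\ge x'$ has $n_a\le C\log^2t$. So $\Lambda_o(x')\le C(1+n_o)\log^2t$. For $x\le z+\gamma$, the strong law gives $L_o(x)/L_o(x')\le Ce^{-cn_o}$. Integrating (A.12) over $x'\in J$, we obtain
$$h(x)\le\frac{C\,P(J)\log^2t}{\Lambda_o(x)}\qquad(x\le z+\gamma).$$

This has two consequences. Since $\Lambda_o\ge1$,
$$P(\pi(o)>z+\gamma)\ge c(\log t)^{-2}.$$
Since $\pi(i)\le z+\gamma/2$, and $\Lambda_o(x)\ge n_i$ for $x<\pi(i)$,
$$P(\pi(o)<\pi(i))\le C(\log t)^{-5}.$$

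The conditional mean of $\pi(o)-\pi(i)$ is therefore at least $c(\log t)^{-2}$. Removing the conditioning and using (A.13) gives
$$V(p_t)\ge m_{p_t}(o)\ge\tilde\pi(i)+c(\log t)^{-2},$$
which contradicts (A.14). Hence each inferior action is used at most $C+\log^7T$ times in the first $T$ periods. ∎
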